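# Learning-to-Communicate with Private Triggers Is Tractable Exactly When Information Arrives in Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, You and Zhang obtained quasi-polynomial algorithms for learning-to-communicate (LTC) by requiring that the choice of what to share depend on common information alone. We ask for which sharing protocols this requirement can be dropped. We answer the question for one sensor, one controller, delayed baseline sharing and observable emissions.

Fix the delay and the menu of subsets of recent observations that the sensor may send. If the menu always delivers information oldest first, then near-optimal privately triggered strategies can be planned and learned in quasi-polynomial time, without oracles, although common beliefs depend on the strategy. For every other menu that offers a choice, approximating the optimal value is NP-hard. When observations are sent whole, every such menu is PSPACE-complete. This includes "send the latest observation or stay silent" with delay two.

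We also show that baseline sharing can increase complexity. Event-triggered estimation of a fully observed Markov chain is NP-complete without baseline sharing, and PSPACE-complete with a sharing delay given in the input.

## I. Introduction

In LTC, agents optimize what they share together with how they act. Liu, You and Zhang [1] model it as a Dec-POMDP with free *baseline sharing* and costly *additional sharing*. Their algorithms assume that communication actions are functions of common information. This keeps common-information-based beliefs strategy-independent (SI-CIB).

The assumption forbids a sensor to look at a measurement before deciding to send it, which can cost a constant amount per step. Suppose a controller must guess a fresh fair bit at each of $H$ steps, and a transmission costs $1/2$. With common-information triggers the optimal value is $H/2$. A sensor that transmits only the ones obtains $3H/4$.

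In [1] the assumption is justified by an NP-hardness result. That result has two simultaneous speakers and writes a team decision problem [6] into the communication cost. It does not cover a single sensor. Nor does it show that private triggers are harder than the one-step team problems that [1] assumes to be solvable. We therefore ask:

> For which menus of messages can the sensor be allowed to decide for itself what to send?

**Contributions.** (i) We identify the answer: the *ordered* menus, under which the controller always holds an initial segment of the sensor's data. (ii) Every other menu with at least two messages is NP-hard. If observations are sent whole, it is PSPACE-complete, even with an uncontrolled state and constant prices. (iii) For ordered menus we give an exact reduction to a single-agent problem, and obtain quasi-polynomial planning and learning without SI-CIBs. (iv) We determine how the baseline delay affects the complexity of event-triggered estimation of a Markov chain.

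### I-A. Related Work

**Communication-control joint optimization.** The closest work is [1]; see [5] for a linear-quadratic counterpart. Optimal private triggers are known for symmetric, unimodal sources [7, 8]. For general finite chains, Talli et al. [9] compare sensor-triggered with controller-triggered transmission, and give an algorithm for the former that is exponential in the number of states. Guo and Spiess [10] prove NP-hardness of a one-shot problem of choosing which of many features to reveal. Our classification is dynamic and treats each fixed menu separately.

**Information sharing and information structures.** The common-information approach [2, 3] handles private triggers, but searches over exponentially many prescriptions. We instead plan from the viewpoint of the better-informed agent. The device extends the equivalence between observation delay and action delay [11] to delays that the sensor chooses while signaling through its choice. It is related to the partially applied prescriptions of [3] and to the use of hierarchical information in [4, 12].

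**Partially observable RL theory.** We use the filter stability and learning theorems of Golowich, Moitra and Rohatgi [13, 14]. Their multi-agent applications in [1, 4] pass through SI-CIBs. Our PSPACE reductions spot-check the computation of an interactive proof, an idea familiar from [17].

## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{a:b}=(x_a,\dots,x_b)$. Models are given by rational tables, one for each step.

### II-A. Learning-to-Communicate Formulation

There are finite sets $\mathcal S,\mathcal O,\mathcal A$ of states, observations and actions, with $|\mathcal A|\ge2$, and a horizon $H$. Each observation has $q$ components. Component $c$ of $o_t$ is the *item* $(t,c)$, and its *age* at step $h$ is $h-t$.

A *menu* consists of $q$, a delay $d\ge1$, and a family $\mathcal M$ of *masks* $m\subseteq\{0,\dots,d-1\}\times[q]$. We assume $|\mathcal M|\ge2$, since otherwise the sensor has nothing to decide. Step $h$ runs as follows.

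1. The sensor observes $o_h\sim\mathbb O_h(\cdot\mid s_h)$. Baseline sharing makes all items of age at least $d$ common.
2. The sensor picks $m_h\in\mathcal M$ at price $K_h(m_h)\in[0,1]$. The mask becomes common, as does each existing item $(h-j,c)$ with $(j,c)\in m_h$.
3. The controller picks $a_h$ using the common information. The reward is $R_h(s_h,a_h)\in[0,1]$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

The team maximizes $J=\mathbb E\sum_h(R_h-K_h)$. We write $J^*$ for the optimum. Triggers are *private*: $m_h$ may depend on all of $o_{1:h}$. Deterministic strategies suffice, since one can fix the best random seed.

**Assumption II.1 ($\gamma$-observability).** For all $h$ and all $b,b'\in\Delta(\mathcal S)$, we have $\|\mathbb O_h^\top(b-b')\|_1\ge\gamma\|b-b'\|_1$.

We assume this throughout, for a fixed $\gamma\in(0,1)$. It implies $|\mathcal S|\le|\mathcal O|$.

The model is the quasi-classical Example 2 of [1] with one sensor. Observations of the controller can be represented by components that every mask contains at age zero. Adding a mute duplicate of the sensor meets the non-degeneracy assumption of [1] and changes nothing else. Thus, for $q=1$, [1] solves *every* menu in quasi-polynomial time if triggers use only common information.

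### II-B. Information Structures of Menus

Let $C(m_{1:h})$ be the set of items that are common after the messages $m_{1:h}$. The controller's action is a function of $m_{1:h}$ and the values of these items.

**Definition II.2 (Ordered menu).** A menu is *ordered* if the components can be numbered so that every $C(m_{1:h})$ is an initial segment of
$$(1,1),\dots,(1,q),\ (2,1),\dots,(2,q),\ \dots$$

For $q=1$ a mask is a set of ages, and there is a direct test.

**Lemma II.3.** Let $q=1$ and adjoin the age $d$ to every mask. Let $\alpha(m)$ be the least age in $m$, and let $\bar\alpha=\max_m\alpha(m)$. The menu is ordered if and only if every mask $m$ contains all ages from $\alpha(m)$ to $\bar\alpha$.

The *flush* menu $\{\emptyset,\{0,\dots,d-1\}\}$ is ordered. So is any menu whose masks have the form "send everything of age at least $j$". For $d\ge2$, the *send-latest* menu $\{\emptyset,\{0\}\}$ is not ordered, and neither is the menu of all subsets.

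## III. Hardness and Structural Assumptions

We first show that order is necessary. In both theorems the menu is fixed, and the rest of the model is the input. Proofs are in Appendix A.

**Theorem III.1 (Unordered menus are PSPACE-complete).** Fix an unordered menu with $q=1$. Deciding whether $J^*$ reaches a given threshold is PSPACE-complete. Estimating $J^*$ within additive error $1$ is PSPACE-hard, even if the state is uncontrolled and each mask has a time-independent price in $\{0,\frac14,1\}$.

When a newer observation overtakes an older one, the controller must use one response table for all values of the missing observation. The sensor's choice of whether to reveal that observation couples this table to the previous one. Successive tables can then be forced to follow a computation.

The one-step team decision problems of [1] are NP optimization problems. An oracle for them therefore does not restore quasi-polynomial planning, unless all of PSPACE can be decided in quasi-polynomial time with an NP oracle.

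**Theorem III.2 (Unordered menus with several components are hard).** Fix any unordered menu. Estimating $J^*$ within additive error $1$ is NP-hard, even if the state is uncontrolled.

## IV. Solving Ordered LTC Problems Provably

We now show that order is sufficient. Proofs are in Appendix B.

### IV-A. An Equivalent Single-Agent Problem

Fix an ordered menu, and list the item values in order as $y_1,y_2,\dots$. For a message sequence $\mathbf m$, put $\ell(\mathbf m)=|C(\mathbf m)|$.

A single *planner* reads the items one at a time and keeps a *ledger* of promised actions.

- At the start, it writes an action $A(\mathbf m)$ for every nonempty $\mathbf m$ with $\ell(\mathbf m)=0$.
- On reading $y_\ell$, it writes an action $A(\mathbf m)$ for every extension $\mathbf m$ of the messages sent so far that has $\ell(\mathbf m)=\ell$.
- After doing this for the last item of step $h$, it chooses $m_h$. The action $A(m_{1:h})$ is executed. Entries that do not properly extend $m_{1:h}$ are erased.

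Each action is thus chosen at the moment when the planner knows exactly the items that the controller will know when executing it.

**Proposition IV.1 (Equivalence).** Deterministic planner policies and deterministic team strategies realize the same maps from observation sequences to message and action sequences. The ledger holds at most $W=2|\mathcal M|^{d+1}$ entries. For the flush menu one may take $W=2(d+1)$.

The ledger size does not depend on the number of observations. The planner never computes the controller's strategy-dependent belief.

### IV-B. Planning with Finite-Time Complexity

For $\epsilon\in(0,1)$, put $L_0=\gamma^{-4}\log\big(2H|\mathcal O|/(\gamma\epsilon)\big)$.

**Theorem IV.2 (Planning).** For an ordered menu, an $\epsilon$-optimal team strategy and an $\epsilon$-approximation of $J^*$ can be computed in time
$$(|\mathcal O||\mathcal A|)^{O(L_0)}\,|\mathcal A|^{O(W)}$$
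times a polynomial in the input size.

This is quasi-polynomial for every fixed ordered menu. For the flush menu it remains so when $d$ is polylogarithmic.

**Corollary IV.3 (Dichotomy).** Suppose NP is not contained in quasi-polynomial time. Then a fixed menu admits quasi-polynomial approximation of $J^*$ within constant additive error if and only if it is ordered.

### IV-C. LTC with Finite-Time and Sample Complexities

Now let the initial law, transitions, emissions and rewards be unknown. As in the exploration phase of [1], training is centralized. The learner may run any policy of the full observation-action history, and it records the rewards. Its output must be a team strategy.

**Theorem IV.4 (Learning).** For an ordered menu, an $\epsilon$-optimal team strategy can be learned with probability $1-\delta$. The time and number of episodes obey the bound of Theorem IV.2, multiplied by $\operatorname{polylog}(2/\delta)$.

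## V. The Role of Baseline Sharing

In [1, 4], baseline sharing is the source of tractability. With private triggers it can also be a source of hardness.

**Theorem V.1.** Let $o_h=s_h$, use the flush menu, and let $d$ be part of the input. Consider deciding whether $J^*$ reaches a given threshold.

1. The problem is solvable in time $|\mathcal A|^{O(d)}$ times a polynomial.
2. For general $d$ it is PSPACE-complete.
3. For $d\ge H$, that is, without baseline sharing, it is NP-complete.

Both hardness statements hold for an uncontrolled chain, two actions and a unit transmission price. For uncontrolled chains with common-information triggers, the problem is in P for all $d$.

The proof is in Appendix C.

## VI. Concluding Remarks

For one sensor, tractability of private triggers is decided by the order in which information can reach the controller. Strategy-independent beliefs are not needed. We have not classified systems with several sensors. For $q\ge2$, we have not determined which of the NP-hard menus are PSPACE-hard.

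## References

[1] X. Liu, H. You, K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664.

[2] A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE TAC*, 2013.

[3] A. Nayyar, A. Mahajan, D. Teneketzis. Optimal control strategies in delayed sharing information structures. *IEEE TAC*, 2011.

[4] X. Liu, K. Zhang. Partially observable multi-agent RL with (quasi-)efficiency: the blessing of information sharing. *ICML*, 2023.

[5] H. You, K. Zhang. Joint communication-control strategy optimization with partially nested information structures: the linear-quadratic case. arXiv:2608.13535.

[6] J. Tsitsiklis, M. Athans. On the complexity of decentralized decision making and detection problems. *IEEE TAC*, 1985.

[7] G. Lipsa, N. Martins. Remote state estimation with communication costs for first-order LTI systems. *IEEE TAC*, 2011.

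[8] J. Chakravorty, A. Mahajan. Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints. arXiv:1505.04829.

[9] P. Talli et al. Pragmatic communication for remote control of finite-state Markov processes. arXiv:2405.10672.

[10] Y. Guo, J. Spiess. Algorithmic feature highlighting for human-AI decision-making. arXiv:2604.22236.

[11] K. Katsikopoulos, S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE TAC*, 2003.

[12] J. Peralez, A. Delage, O. Buffet, J. Dibangoye. Solving hierarchical information-sharing Dec-POMDPs: an extensive-form game approach. *ICML*, 2024.

[13] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[14] N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.

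[15] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[16] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

[17] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

[18] I. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du CERO*, 1975.

[19] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.

# Appendices

## A. Deferred Details of §II and §III

### A-1. Proof of Lemma II.3

Suppose the condition holds. Every mask contains $\bar\alpha$, so all items of age at least $\bar\alpha$ are common. Each message adds an interval adjacent to this initial segment. Hence the menu is ordered.

Otherwise, choose a mask $P$ with $\alpha(P)=\bar\alpha$ and a mask $E$ that violates the condition. Let $\mu=\alpha(E)$, and let $j$ be the least age above $\mu$ missing from $E$. Then $\mu<j\le\bar\alpha\le d$. Sending $P$ at all steps before $h$ reveals exactly the observations up to time $h-1-\bar\alpha$. This gives:

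> **(★)** If $P$ is sent at all steps before $h$ and $E$ is sent at step $h$, then the items of ages $\mu,\dots,j-1$ are common. The item of age $j$ is not common, nor is any item younger than $\mu$.

So the menu is not ordered. ∎

### A-2. Supporting Lemmas

**Lemma A.1.** Running $R$ independent copies of an instance one after another multiplies $J^*$ by $R$.

*Proof.* The team can play optimally in each copy. Conversely, fix a strategy and condition on all observations before a given copy. What remains is a strategy for that copy, so it earns at most $J^*$ there. ∎

It therefore suffices to prove hardness with an inverse-polynomial gap.

A *layered game* has fair coins $r_1,\dots,r_T$. For $i=0,\dots,T$, a player who has seen $r_{1:i}$ picks $u_i\in\{0,1\}^n$. There are three extra indices, called *stars*, at which every $u_i$ equals $1$.

The game also has a list of $M$ *tests* $(i,x,x',b)$, with repetitions allowed. Here $0\le i<T$, the index $x$ is in $[n]$ or is a star, and $x'\in[n]$. The target $b$ is $0$, $1$ or the coin $r_{i+1}$, and $(i,x,x')$ determines which. The test is *violated* if
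$$u_i(x)=1\quad\text{and}\quad u_{i+1}(x')\ne b .$$
Let $c^*$ be the least expected number of violated tests.

**Lemma A.2.** Given a layered game and an integer $c_0$, it is PSPACE-hard to distinguish $c^*\le c_0+\frac13$ from $c^*\ge c_0+\frac23$.

*Proof.* Every PSPACE language has a polynomial-time public-coin interactive proof with error at most $1/3$ [15, 16]. Write its verifier as a straight-line program on $n$ registers. Each instruction fills a fresh register $z$ with a coin, a prover bit, the negation of a register $x$, or the conjunction of registers $x,y$.

Layers $1,\dots,T$ represent successive register contents, and layer $0$ is unused. For one instruction, let primes denote the next layer. Charge $2\cdot\mathbf 1[w\ne w']$ for every register $w\ne z$. According to the type of instruction, also charge
$$\mathbf 1[z'\ne r_{i+1}],\qquad 0,\qquad \mathbf 1[z'=x],\qquad\text{or}\qquad xy'-2(x+y)z'+3z' .$$
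The expression $xy-2(x+y)z'+3z'$ is nonnegative and vanishes exactly when $z'=xy$ [18]. Replacing $xy$ by $xy'$ lowers it by at most $\mathbf 1[y\ne y']$. So the total charge of an instruction is $0$ if it is executed correctly, and at least $1$ otherwise.

Finally, charge $1$ if the output register of the last layer rejects. The least expected charge is then the least rejection probability of the verifier.

It remains to express the charge by tests. Apart from the coin terms, it is a quadratic polynomial with polynomially bounded integer coefficients. Each product $uv$ has $u$ in one layer and $v$ in the next. Collect like terms.

- A term $+uv$ is a test with target $0$.
- A term $-uv=u(1-v)-u$ is a test with target $1$, plus a linear term.
- The terms $+v$, $-v=(1-v)-1$ and $\mathbf 1[v\ne r_{i+1}]$ are tests from the three stars, one star for each type, up to a constant.

Hence the number of violated tests equals the charge plus a known integer $c_0$. ∎

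### A-3. Proof of Theorem III.1

**Membership.** At a given common history, the sensor's rule is a table from the last $d$ observations to $\mathcal M$. This table has polynomial size. So does the unnormalized joint law of the state and those observations, which is updated linearly. Depth-first evaluation of the common-information dynamic program [2] therefore uses polynomial space.

**Construction.** Take a layered game, and take $P,E,\mu,j$ from §A-1. Put
$$\Delta=j-\mu,\qquad t_i=1+i\Delta,\qquad h_i=t_i+\mu,\qquad H=h_T .$$
The mask $P$ is free, $E$ costs $1/4$, and all other masks cost $1$. Fix a rational $\theta>0$ with $1-2\theta\ge\gamma$. Let $N$ be an integer to be chosen.

The coin $r_i$ is drawn at step $t_i$. Every state and observation records the last $d+1$ coins. We describe the rest of the state.

With probability $7/8$ it is *idle* forever. Otherwise one uniformly random test $\tau=(i,x,x',b)$ is run, with independent uniform *tags* $\rho,\rho'\in[N]$.

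| Steps $t$ | State | Observation |
|---|---|---|
| $t<t_i$ | idle | the state |
| $t=t_i$ | $(x,\rho)$ | the state |
| $t_i<t<t_{i+1}$ | $(\tau,\rho)$ | idle with probability $\theta$, otherwise the state |
| $t=t_{i+1}$ | $(\tau,\rho,\rho')$ | $(x',\rho')$ with probability $\theta$, otherwise the state |
| $t>t_{i+1}$ | $(\tau,\rho,\rho')$ | the state |

Drawing each variable when it first enters the state makes this a Markov chain of polynomial size. At all other state-time pairs, the observation is the state. Every state emits itself with probability at least $1-\theta$, so the emissions are $(1-2\theta)$-observable.

Let $Z$ be the event that all $\Delta$ noisy observations are disguised. It has probability $\theta^\Delta$, independently of the test, tags and coins.

An action is a triple (index, tag, bit). Only two rewards are available.

- At step $h_i$, the action $(x,\rho,0)$ earns $1/4$, provided $x$ is not a star.
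- At step $h_{i+1}$, the action $(x',\rho',\beta)$ earns $1-\frac14\mathbf 1[\beta\ne b]$.

Define the *standard view* $V_k(x,\rho;r_{1:k})$ to be the controller's information at step $h_k$ in the following situation. The observations are idle before $t_k$ and equal $(x,\rho)$ at $t_k$. The messages are $P,\dots,P,E$.

By (★), this view contains nothing after time $t_k$. It determines $r_{1:k}$, through $o_{t_k}$ and baseline sharing. Also by (★), it omits the observation at time $h_k-j=t_{k-1}$. Consequently:

> **(★★)** If $\tau$ is run, $Z$ occurs, and the messages up to $h_{i+1}$ are $P,\dots,P,E$, then the controller sees $V_{i+1}(x',\rho';r_{1:i+1})$.

We claim that
$$0\le J^*-\frac18\Big(\frac34-\frac{\theta^\Delta c^*}{4M}\Big)\le\frac{2|\mathcal M|^d}{N}.\tag{1}$$
For a sufficiently large polynomial $N$, the theorem follows from (1) and Lemmas A.1 and A.2.

**Lower bound.** Let $u$ be an optimal strategy for the layered game. During a test, the sensor sends $E$ at $h_{i+1}$, and also at $h_i$ if $u_i(x)=0$. It sends $P$ at all other times.

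On a standard view $V_k(x,\rho;r_{1:k})$, the controller plays $(x,\rho,u_k(x))$. Any other view ending with $E$ contains either the opening observation $(x,\rho)$ of the test or an undisguised state containing $\tau$. Together with the newest item, this determines $x',\rho',b$. The controller then plays $(x',\rho',b)$.

If $u_i(x)=0$, the payoff is $\frac14+1-\frac12=\frac34$. If $u_i(x)=1$, the controller sees all $\Delta$ noisy observations by (★), and the payoff is
$$\tfrac34-\tfrac14\mathbf 1[Z]\,\mathbf 1[u_{i+1}(x')\ne b].$$
Averaging gives the lower bound in (1).

**Upper bound.** Fix a team strategy. The sensor knows whether the state is idle. If it is, the expected future reward is at most $\frac18\cdot\frac54<\frac14$. Paying for a message is then worse than sending $P$ forever. So we may assume that only $P$ is sent while the state is idle.

For $x\in[n]$, define $u_k(x;\rho)=0$ if the controller plays $(x,\rho,0)$ on $V_k(x,\rho;r_{1:k})$. Set $u_k(x;\rho)=1$ otherwise, and also when $x$ is a star. These are functions of $r_{1:k}$.

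Call an outcome *lucky* if the controller names $\rho$ at $h_i$ without holding any item from time $t_i$ onward, or names $\rho'$ at $h_{i+1}$ without holding any item from time $t_{i+1}$ onward. Condition on the observations before the relevant tag is drawn. Such a view is then determined by the next $\mu+1\le d$ messages, so at most $|\mathcal M|^d$ tags can be named. Hence a lucky outcome has probability at most $2|\mathcal M|^d/N$.

Consider an outcome of a test that is not lucky. If a mask other than $P,E$ is used, the payoff is at most $1/4$. Suppose only $P,E$ are used. Then the first reward requires $E$ at $h_i$, and the second requires $E$ at $h_{i+1}$. The payoff is therefore at most $3/4$. It exceeds $1/2$ only in two cases.

- $E$ is sent exactly at $h_i$ and $h_{i+1}$, and both rewards are earned in full. Then $u_i(x;\rho)=0$.
- $E$ is sent only at $h_{i+1}$, and the action there is $(x',\rho',b)$. If $Z$ occurs, (★★) gives $u_{i+1}(x';\rho')=b$.

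So the payoff is at most
$$\tfrac34-\tfrac14\,\mathbf 1[Z]\,\mathbf 1[u_i(x;\rho)=1]\,\mathbf 1[u_{i+1}(x';\rho')\ne b].$$
A lucky outcome exceeds this bound by less than $1$.

Finally, draw an independent uniform tag $\rho_k$ for each layer, and play $u_k(\cdot\,;\rho_k)$ in the layered game. This randomized strategy violates at least $c^*$ tests in expectation. The upper bound in (1) follows. ∎

### A-4. Proof of Theorem III.2

We reduce from unweighted Max-Cut [19]. Let $c$ be the largest fraction of edges in a cut.

Whether an item is common depends only on its age and on the messages since it was observed. We may therefore shift time freely. In both cases below, the total reward is at most $1$ and every unlisted choice of mask costs $1$. Such choices can be ignored. Unmentioned components of observations are constant.

**Case 1: some $C(m_{1:H})$ contains an item but omits an item of an earlier time.** We may take the omitted item to be $(1,y)$ and the included item to be $(t,x)$, with $t>1$. Make $m_h$ free at step $h$. At step $1$, also offer a mask $m'\ne m_1$ at a price $\kappa$.

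The state $s_1$ is a uniform ordered edge $(u,v)$, displayed in component $y$. From step $2$ on, the state is this edge together with a fixed uniform endpoint $w$. At each such step, component $x$ shows only $w$ with probability $\theta$, and otherwise shows the state. With $\theta$ as in §A-3, this is $\gamma$-observable. At step $H$, the controller earns $1$ for playing $+1$ if $w=u$, and for playing $-1$ if $w=v$.

After either first message, the controller receives the same number $k\ge1$ of these noisy items. With probability $\lambda=\theta^k$, they show only $w$. If it then answers $f(w)\in\{\pm1\}$, and answers correctly whenever it sees the state, its expected reward on $(u,v)$ is
$$1-\frac\lambda2+\frac\lambda4\big(f(u)-f(v)\big).$$

If $m'$ reveals $(1,y)$, set $\kappa=\lambda/2$. Sending $m'$ then yields $1-\lambda/2$. Taking the better message for each edge gives $J^*=1-\lambda/2+\lambda c/4$.

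Otherwise set $\kappa=0$. The sensor now selects between two tables $f,g$. Put $D=(f-g)/2$. The average of $\max\{f(u)-f(v),\,g(u)-g(v)\}$ over the two orientations is $|D(u)-D(v)|$. By convexity, its mean over the edges is maximized by a $\pm1$-valued $D$, which is realized by $g=-f$. Thus $J^*=1-\lambda/2+\lambda c/2$.

**Case 2: no such set exists.** The sets of components of one observation that can be common do not form a chain, since otherwise the menu would be ordered. So there are components $x,y$ such that one message sequence reveals $(1,y)$ before $(1,x)$, and another does the reverse.

Stop each sequence when it first reveals one of these two items. After exchanging names if necessary, their lengths satisfy $h_1\le h_2=H$. Make the second sequence $m_{1:H}$ free. At step $h_1$, also offer the last mask $m'$ of the first sequence. Its price is $0$ if $h_1=h_2$, and $1/4$ otherwise.

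For each edge $\{u,v\}$, introduce variables $e,e'$ and the clauses
$$u\vee e,\qquad v\vee\bar e,\qquad \bar u\vee e',\qquad \bar v\vee\bar e'.$$
The best values of $e,e'$ satisfy $3+\mathbf 1[u\ne v]$ of them. So the largest satisfiable fraction is $(3+c)/4$.

The state is constant in time. It consists of a uniform clause and uniform tags $\rho,\rho'\in[N]$. Component $y$ shows the left variable and $\rho$. Component $x$ shows the right variable and $\rho'$. Together they determine the state.

An action names one literal and one tag. Naming the left literal with $\rho$ at step $h_1$ earns $1/4$. Naming the right literal with $\rho'$ at step $h_2$ earns $1/4$.

By the case hypothesis, no later item is common while an item of time $1$ is missing. Hence:

- After $m'$, the controller knows only component $y$ at $h_1$. If $h_1<h_2$, it knows both components at $h_2$, and the reward available there equals the price of $m'$.
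- Along $m_{1:H}$, it never learns component $y$, and it knows component $x$ at $h_2$.

The probability of naming an unseen tag correctly is at most $2/N$. Apart from that event, for fixed $\rho,\rho'$ the two response tables define a truth assignment. The payoff is at most $1/4$ on satisfied clauses and at most $0$ on the others. Conversely, every assignment can be implemented with these payoffs. Therefore $0\le J^*-(3+c)/16\le2/N$.

Choose $N$ polynomially large. In both cases, Lemma A.1 completes the proof. ∎

## B. Deferred Details of §IV

### B-1. Proof of Proposition IV.1

Let $\mathbf m=m_{1:h}$. Let $t$ be the time of item number $\ell(\mathbf m)$, with $t=1$ if $\ell(\mathbf m)=0$. Since $q(h-d)\le\ell(\mathbf m)\le qh$, we have $t\le h\le t+d$.

So $A(\mathbf m)$ is written before it is needed. Moreover, each ledger entry is indexed by a continuation of between $1$ and $d+1$ masks, and there are at most $2|\mathcal M|^{d+1}$ of these. For the flush menu, an entry cannot contain a flush after its first position, because that flush would reveal an unread item. This leaves $2(d+1)$ continuations.

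Given a team strategy with controller rule $g$, the planner writes $A(\mathbf m)=g(\mathbf m,y_{1:\ell(\mathbf m)})$ and copies the sensor's messages.

Conversely, a deterministic planner's run up to the entries written at item $\ell$ is a function of $y_{1:\ell}$. The sensor runs the planner to obtain its messages. After messages $\mathbf m$, the controller knows $y_{1:\ell(\mathbf m)}$. It reruns the planner on this prefix and reads off $A(\mathbf m)$.

Both translations preserve all messages and actions on every observation sequence. ∎

### B-2. Proof of Theorem IV.2

Call a policy *centralized* if it may use the full observation-action history. Let $b_h$ be the posterior of $s_h$ given that history.

For $h>L$, put $t=h-L$ and define the *window* $\omega_h=(a_{t:h-1},o_{t+1:h})$. Let $b^D(\omega_h)$ be the posterior computed from the window with prior $s_t\sim D$, defined arbitrarily on null events. For $h\le L$, the window is the entire history.

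We use the following case of [14, Theorem 2.1], which is proved in [13].

> **Filter stability.** There is a universal $C$ with this property. Suppose $D(s)\ge\phi$ and $L\ge C\gamma^{-4}\log(1/(\eta\phi))$. Under any policy started from $s_t=s$, we have $\mathbb E\|b^{\delta_s}(\omega_h)-b^D(\omega_h)\|_1\le\eta$.

The belief $b_h$ is the conditional expectation of $b^{\delta_{s_t}}(\omega_h)$ given the history. By convexity, every centralized policy $\pi$ satisfies
$$\mathbb E^\pi\|b_h-b^D(\omega_h)\|_1\le\eta+2\,\mathbb P^\pi\big(D(s_t)<\phi\big).\tag{2}$$

A *window model* specifies a law for $o_1$. For each $(\omega_h,a_h)$, it also specifies a law for $o_{h+1}$ and a mean reward in $[0,1]$. It has *error $\eta$* if, under every centralized policy in the true system, each specified quantity is within expected $\ell_1$ distance $\eta$ of its true value given the full history.

By (2), using a uniform $D$ for $h>L$ and exact beliefs for $h\le L$ gives error $\eta$, with $L=O(\gamma^{-4}\log(|\mathcal S|/\eta))$.

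A team strategy induces a centralized policy, and its messages are functions of the observations. By telescoping, the true and model laws of $o_{1:H}$ differ by at most $H\eta$ in $\ell_1$. The total payoff lies in $[-H,H]$. Hence the model value $\hat J$ of every team strategy satisfies
$$|J-\hat J|\le H\eta+H^2\eta\le2H^2\eta.$$
Take $\eta=\epsilon/(4H^2)$. It then suffices to maximize $\hat J$ exactly.

Proposition IV.1 holds for every observation sequence, so it also applies in the window model. There the planner faces a finite MDP. Its state consists of:

- its position in the item sequence;
- the previous window and action, and the items read in the current step;
- the last $d$ messages;
- the ledger.

Its actions fill at most $W$ ledger entries or select a mask. The MDP has size $(|\mathcal O||\mathcal A|)^{O(L)}|\mathcal A|^{O(W)}$, up to polynomial factors. Solve it by backward induction, and translate the policy by Proposition IV.1. ∎

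### B-3. Proof of Theorem IV.4

By §B-2, it suffices to learn a window model of error $O(\eta)$, for $\eta$ a small constant multiple of $\epsilon/H^2$. We use [14, Theorem 3.1].

> **Single-agent learning.** In a $\gamma$-observable POMDP whose rewards are $[0,1]$-valued functions of the observations, an $\alpha$-optimal policy can be learned with probability $1-\beta$. The time and sample complexities are $(|\mathcal O||\mathcal A|)^{O(\gamma^{-4}\log(H|\mathcal S||\mathcal O|/(\alpha\gamma)))}\log(1/\beta)$.

Following [14], we reach the hidden states by spanning the achievable observation laws. We do so with the standard determinant-doubling argument.

**Exploration.** Fix a step $t$ and put $p=|\mathcal O|$. Let $v^\pi\in\mathbb R^p$ be the law of $o_t$ under $\pi$, and let $0<\lambda<1/(3p)$. Maintain an initially empty list of policies $\pi_i$, with empirical laws $\hat v_i$ satisfying $\|\hat v_i-v^{\pi_i}\|_2\le\lambda$. Put
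$$\Sigma=\lambda^2I+\sum_i\hat v_i\hat v_i^\top.$$

For each row $e$ of $\pm\Sigma^{-1/2}$, learn a $\lambda/2$-optimal policy for the reward $(1+\lambda e(o_t))/2$. Estimate its law $\hat v$ to accuracy $\lambda$. If $e\cdot\hat v\ge1$, append the policy and restart the loop.

Each addition at least doubles $\det\Sigma$. After $k$ additions, $2^k\lambda^{2p}\le(k+1)^p$, so $k=O(p\log(p/\lambda))$. On termination, $|e\cdot v^\pi|\le3$ for every row $e$ and every $\pi$. Thus $\|\Sigma^{-1/2}v^\pi\|_2\le3\sqrt p$. In particular, the list is nonempty. Let $D$ be the law of $s_t$ under its uniform mixture.

For $z\in\mathbb R^{\mathcal S}$ with coordinate sum $\sigma$, we have $\|\mathbb O_t^\top z\|_1\ge|\sigma|$. Subtracting a point mass of weight $\sigma$ and using observability gives $\|\mathbb O_t^\top z\|_1\ge\gamma\|z\|_1-2|\sigma|$. Hence $\|\mathbb O_t^\top z\|_1\ge\gamma\|z\|_1/3$.

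By duality, each state $s$ has a vector $f$ with $\|f\|_\infty\le3/\gamma$ and $f\cdot v^\pi=\mathbb P^\pi(s_t=s)$ for all $\pi$. Cauchy–Schwarz yields
$$\mathbb P^\pi(s_t=s)\le3\sqrt p\,\|\Sigma^{1/2}f\|_2\le3\sqrt p\,\Big(kD(s)+\frac{3(k+1)\lambda\sqrt p}{\gamma}\Big).$$
We can therefore choose $\lambda$ and $\phi$ inverse-polynomial in $p/(\gamma\eta)$ so that
$$\mathbb P^\pi\big(D(s_t)<\phi\big)\le\eta\quad\text{for all }\pi.\tag{3}$$

**Estimation.** Take $L=\lceil C\gamma^{-4}\log(1/(\eta\phi))\rceil=O(L_0)$, and let $h=t+L$. Run the mixture until step $t$, and then play uniform actions. Let $\nu$ be the resulting law of $(\omega_h,a_h)$.

Given this pair, the next observation and the reward have the laws predicted by $b^D(\omega_h)$. By (2) and (3), these predictions have error at most $3\eta$. For every $\pi$, we also have
$$\mathbb P^\pi\big(\omega_h,a_h,\ D(s_t)\ge\phi\big)\le\phi^{-1}|\mathcal A|^{L+1}\nu(\omega_h,a_h).$$
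Put $\zeta=\eta\phi\,(p|\mathcal A|^2)^{-(L+1)}$. The pairs with $\nu<\zeta$ have total probability at most $2\eta$ under every $\pi$. For all other pairs, Chernoff bounds show that $\operatorname{poly}(p,1/\zeta,1/\eta)\log(1/\beta)$ episodes estimate both predictions within $\eta$, with probability $1-\beta$.

For $h\le L$, use uniform actions from the start. The same argument then applies with exact beliefs. The law of $o_1$ is estimated directly. A union bound over all calls and estimates completes the proof. ∎

## C. Deferred Details of §V

### Proof of Theorem V.1

**Upper bounds.** When $o_h=s_h$, the true system is a window model with $L=1$ and no error. Section B-2 with $W=2(d+1)$ proves part 1.

We may assume $d\le H$. The planner's states and actions then have polynomial length. Depth-first evaluation proves membership in PSPACE.

Suppose $d\ge H$. After a flush at step $h$ in state $s$, the entire history is common. The continuation can therefore be replaced by an optimal one that depends only on $(h,s)$. Until the next flush, the controller learns nothing but silence, so it follows a fixed action sequence.

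One such sequence for each $(h,s)$, and one for the start, form a certificate of polynomial size. The sensor's best response is computed by dynamic programming over the step, the state and the last transmission. This proves membership in NP.

With common-information triggers there is a single decision maker. If the chain is uncontrolled, the step together with the time and value of the newest known state is a Markov state for that decision maker. This gives a polynomial algorithm.

**NP-hardness.** Let $d=H$, and identify the steps with the vertices of a graph. The state is a uniform ordered edge $(u,v)$ and never changes. Action $0$ at step $u$ earns $1$, and so does action $1$ at step $v$.

The controller's actions under silence define a cut. If they earn both rewards, the payoff is $2$. Otherwise the best payoff is $1$, obtained by flushing at once. Hence $J^*=1+c/2$, where $c$ is the largest fraction of edges in a cut.

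**PSPACE-hardness.** Take a layered game. A *pattern* is a condition
$$u_i(x)=\beta\ \text{ and }\ u_{i+1}(x')=\beta',\qquad x,x'\in[n],$$
where $\beta'$ may be the coin $r_{i+1}$. A test with $x\in[n]$ is satisfied exactly when one of the disjoint patterns $(\beta,\beta')=(0,0),(0,1),(1,b)$ holds. For a test from a star, use $x=1$ and the patterns $(0,b),(1,b)$. We obtain $M'$ patterns. The number that hold is $M$ minus the number of violated tests.

Set $d=2n$. Layer $i$ occupies the $n$ steps starting at $B_i=1+(i+2)n$, one step for each variable. The coin $r_i$ is drawn at step $B_i-d$, and the state records the last three coins. Under silence, the controller therefore knows exactly the coins $r_{1:i}$ during layer $i$.

With probability $3/4$, the rest of the state stays idle. Otherwise a uniform pattern enters the state at step $B_i$, where $i$ is its first layer. Playing $\beta$ at the step of $u_i(x)$ earns $1$. So does playing $\beta'$ at the step of $u_{i+1}(x')$. Baseline sharing reveals the pattern only at step $B_i+d=B_{i+2}$, after both of these steps.

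While the state is idle, the expected future reward is at most $1/2$. So we may assume that the sensor is then silent. The controller's actions on silent, idle histories define a strategy $u$ for the layered game, and every such strategy can arise.

If the pattern holds for $u$, silence earns $2$. If it fails, the payoff is at most $1$, whether or not the sensor transmits. The sensor knows $r_{1:i+1}$ at step $B_i$, so it can recognize this case and attain $1$ by flushing. Thus
$$J^*=\frac14\Big(1+\frac{M-c^*}{M'}\Big).$$
Lemma A.2 completes the proof. ∎
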